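# Strong compact formulations of the travelling salesman problem must link triples of cities

Claude

*Autonomous unpublished manuscript*

The variables of a formulation of the travelling salesman problem on $n$ cities can be regarded as functions of the tour. Suppose that each is a sum of terms that depend on the positions of at most two cities. We show that any system of $m$ valid inequalities in such variables has integrality gap $\Omega(n/\log^3 m)$ on metric instances. This covers the Miller–Tucker–Zemlin, single-commodity flow, time-dependent and precedence formulations, and every strengthening of them in the same variables. The same bound holds for formulations with at most $n^3/7$ variables whose span is invariant under relabelling of the cities. If each variable depends on the positions of at most $k$ cities, a gap of at most $\alpha$ requires $\Omega(n^3/(k^3\alpha^2\log^6m))$ variables. Within these classes the multi-commodity flow formulation is therefore essentially as small as a strong compact formulation can be.

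*Key words:* Travelling salesman problem, problem formulations, auxiliary variables, subtour elimination, integrality gap, symmetry.

## Introduction

The standard formulation of the travelling salesman problem (TSP), due to Dantzig, Fulkerson and Johnson (1954), gives a good linear programming bound but has exponentially many constraints. Auxiliary variables make it possible to write *compact* formulations, i.e. formulations of polynomial size. Padberg and Sung (1991) computed the images of three of these in the space of the arc variables. The formulations of Miller, Tucker and Zemlin (1960) and of Fox, Gavish and Graves (1980) turned out to be weaker than the standard one. The formulation of Claus (1984), which like that of Wong (1980) has about $n^3$ flow variables, is equivalent to it. Many further formulations have since been proposed and compared; see Öncan, Altınel and Laporte (2009) and Angulo and Morán (2024).

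A comparison of two given systems cannot tell whether the weaker one merely lacks some well-chosen inequalities or whether its *variables* are at fault. We show that the variables are at fault.

A tour assigns a position to every city other than the home city. Call a variable *of order two* if its value is a sum of terms, each depending on the positions of at most two cities. The first two formulations above have only such variables, whereas the flow variables of Claus depend on three cities. Let $m$ be the number of inequalities of a formulation. Their form and coefficients are arbitrary, and so is the number of equations. We prove the following.

(i) If all variables are of order two, the integrality gap is $\Omega(n/\log^3m)$, however many variables there are. A bounded gap thus needs $2^{\Omega(n^{1/3})}$ inequalities.

(ii) If each variable depends on the positions of at most $k$ cities, a gap of at most $\alpha$ needs $\Omega(n^3/(k^3\alpha^2\log^6m))$ variables.

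(iii) If the span of the variables is invariant under relabelling of the cities other than the home city, and there are at most $n^3/7$ variables, the gap is again $\Omega(n/\log^3m)$.

For compact formulations (i) and (iii) are sharp up to the logarithmic factor, because a single flow already gives a gap of $O(n)$. The formulation of Claus shows that the exponent of $n$ cannot be raised in (ii), nor in the threshold of (iii). We also show that (iii) is false without the invariance. Whether a nearly cubic number of variables is needed when nothing at all is assumed about them remains open.

The closest earlier results are the following. Kaibel and Weltge (2015) show that the TSP needs exponentially many inequalities if no auxiliary variables are allowed. Gutekunst and Williamson (2018) use instances with two clusters of cities, as we do, to show that a particular semidefinite relaxation has an unbounded gap. The study of symmetric formulations goes back to Yannakakis (1991), and Braun et al. (2017) relate symmetric relaxations of the TSP to polynomials in the position variables. For the spanning tree polytope, Pokutta (2026) treats symmetric formulations, and the preprint arXiv:2612.14834 proves a nearly cubic lower bound on the number of inequalities of general ones. Bounds of that kind do not exclude a strong formulation with $O(n^2)$ variables and, say, $n^{10}$ inequalities.

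Our strategy of showing that a fixed inequality behaves like a local one on most instances is in the spirit of Chan, Lee, Raghavendra and Steurer (2016). The choice of a maximal set in the proof of Theorem 1 is the usual one in work on sunflowers; see Alweiss, Lovett, Wu and Zhang (2021).

Section 1 establishes a property of nonnegative sums of functions of two positions. Section 2 turns it into a construction of feasible points that nearly contain a subtour. Section 3 proves (i) and (ii), Section 4 treats symmetric formulations, and Section 5 states what remains open.

## 1. Some properties of pair functions

Throughout this section $\ell\ge1$ and $N$ are integers and

$$s=50\ell,\qquad M=600\ell,\qquad N\ge 24M^2,\qquad \varepsilon=24M^2/N. \tag{1}$$

Let $A$ be a set of $M$ cities and $\mathbb Z_N$ the group of integers modulo $N$. A *placement* is an injective map $\sigma:A\to\mathbb Z_N$. A *pair function* is a function on placements of the form

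$$g(\sigma)=g_0+\sum_{\{i,j\}\subseteq A}\varphi_{ij}(\sigma_j-\sigma_i), \tag{2}$$

where $\varphi_{ji}(-d)=\varphi_{ij}(d)$. Moving constants into $g_0$, we always assume that $\sum_{d\ne0}\varphi_{ij}(d)=0$. Then $g_0$ is the mean of $g$ over all placements.

A *pattern* $P$ is a partition of $A$ into *blocks* of at most six cities, together with an injective map of each block into $\mathbb Z_N$, given up to translation. If $i$ and $j$ lie in the same block, the difference of their images is well defined. We call it the *offset* of $j$ from $i$. Write $\varphi(P)$ for the sum of the $\varphi_{ij}$ at these offsets, taken over all pairs that lie in a common block.

**Lemma 1.** *If the pair function (2) is nonnegative, then $\varphi(P)\ge-(1+\varepsilon)g_0$ for every pattern $P$. Moreover, the representation (2) of any pair function is unique.*

**Proof.** Put

$$B_{ij}=-\min_{d\neq 0}\varphi_{ij}(d)\ge0,\qquad B=\sum_{\{i,j\}}B_{ij},\qquad \eta=12M/N.$$

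Choose translations of the blocks of $P$ uniformly among those that give a placement. Once the other blocks are placed, at most $6M$ translations of a given block cause a collision. Hence such placements exist, and for $i,j$ in different blocks and every $d\ne0$,

$$\Pr(\sigma_j-\sigma_i=d)\le\frac1{N-6M}\le\frac{1+\eta}{N-1}.$$

The function $\varphi_{ij}+B_{ij}$ is nonnegative and has mean $B_{ij}$ over the nonzero residues. The expectation of $\varphi_{ij}(\sigma_j-\sigma_i)$ is therefore at most $\eta B_{ij}$. Since $g\ge0$, we obtain

$$0\le g_0+\varphi(P)+\eta B. \tag{3}$$

Apply (3) to a pattern whose blocks are the edges of a perfect matching of $A$, each with an offset that minimizes $\varphi_{ij}$. It follows that the $B_{ij}$ on this matching add up to at most $g_0+\eta B$. The pairs of $A$ can be partitioned into $M-1$ perfect matchings, and so $B\le M(g_0+\eta B)$. By (1) we have $\eta M\le\frac12$. Hence $B\le2Mg_0$ and $\eta B\le\varepsilon g_0$, and (3) gives the first assertion.

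If $g$ vanishes identically, then $g_0=0$ and hence $B=0$. Every $\varphi_{ij}$ is then nonnegative with sum zero, and so it vanishes. This proves uniqueness. $\square$

Let $\|d\|$ be the cyclic distance of $d\in\mathbb Z_N$ from $0$, and define

$$w(0)=0,\qquad w(d)=5^{1-\|d\|}\ \text{ for } d\ne0,\qquad a(d)=\frac{w(d)}{s-1}.$$

Then

$$w(\pm1)=1,\qquad \sum_{\|d\|\ge2}w(d)\le\tfrac12,\qquad w(d\pm1)\le5w(d)\ \text{ for } d\ne0. \tag{4}$$

For a set $S\subseteq A$ of $s$ cities define

$$L_S(g)=g_0+\frac1{1+\varepsilon}\sum_{\{i,j\}\subseteq S}\ \sum_{d\ne0}a(d)\varphi_{ij}(d). \tag{5}$$

By Lemma 1 this is a well-defined linear functional on the pair functions, and $L_S(1)=1$.

Since $(s-1)a(\pm1)=1$, the numbers $a(d)$ describe a subtour: both neighbours of every city of $S$ lie in $S$. No pattern has this property. The next lemma shows that the obstruction disappears when we average over many sets $S$, even if they all share a few cities.

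We use one consequence of the description of the matching polytope by Edmonds (1965). Suppose that the edges of a loopless multigraph have nonnegative weights that add up to at most $\frac23$ at every node. Then some random matching contains each edge with probability equal to its weight. Indeed, an odd set $U$ of at least three nodes spans weight at most $|U|/3\le(|U|-1)/2$.

**Lemma 2.** *Let $R\subseteq A$ with $|R|\le\ell$. Let $S$ be a random $s$-subset of $A$ that always contains $R$ and contains each other city with probability at most $\frac16$. Then there is a random pattern in which, for all $i\ne j$ and $d\ne0$, city $j$ lies in the block of $i$ at offset $d$ with probability exactly*

$$q_{ij}(d)=a(d)\Pr(i,j\in S). \tag{6}$$

**Proof.** We construct the pattern in two stages. Put $r=|R|$. If $r=0$, the first stage leaves all cities as singletons. Otherwise fix an outcome of $S$ and proceed as follows.

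*First stage.* For $\|d\|\ge2$ let

$$b(d)=(s-r)a(d)-(r-1)\bigl(a(d-1)+a(d+1)\bigr). \tag{7}$$

By (4) and $s\ge11r$ we have $0\le b(d)\le w(d)$. We introduce two kinds of *links*.

- For each pair $v,v'\in R$ and each $d\ne0$, a link of weight $a(d)$ puts $v'$ at offset $d$ from $v$.
- For each $v\in R$ and each $d$ with $\|d\|\ge2$, a link of weight $b(d)$ puts an unlabelled *token* at offset $d$ from $v$. We regard it as an edge from $v$ to a new node.

The weight at a city of $R$ is at most $\frac52(r-1)/(s-1)+\frac12<\frac23$. We can therefore draw links, at most one at each city, so that each link occurs with probability equal to its weight. The drawn links and the unlinked cities of $R$ form the initial blocks.

In each block put a token at every vacant place adjacent to a city of $R$. The blocks now have at most six members, and there are at most $3r\le s-r$ tokens. Label the tokens by distinct cities of $S-R$, chosen uniformly at random. All remaining cities are singletons.

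For $v,v'\in R$, the offset $d$ occurs with probability $a(d)$. A token lies at offset $1$ from $v$ with probability $1-(r-1)a(1)=(s-r)a(1)$, and likewise at offset $-1$. For $\|d\|\ge2$, a token lies at offset $d$ from $v$ exactly when the link at $v$ puts it there or puts a city of $R$ at offset $d\pm1$. By (7) this has probability $(s-r)a(d)$. Since the labelling is uniform, every pair of $S$ that meets $R$ has offset $d$ with probability exactly $a(d)$.

We claim that for pairs in $S-R$ this probability is at most $a(d)$. Consider the expected number of ordered pairs of tokens in a common block at offset $d\ne0$. There are three kinds of such pairs.

(a) Both tokens are adjacent to the same city of $R$. Then $d=\pm2$, and the contribution is at most $r=5r\,w(d)$.

(b) One token is adjacent to $v\in R$ and the other belongs to a link at $v$. The offset of that link is $d\pm1$ or $-d\pm1$. By (4) the contribution is at most $20r\,w(d)$.

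(c) The tokens are adjacent to two linked cities $v,v'$. There are four choices of sides, and each requires the link to have one of the offsets $d$, $d\pm2$. The contribution is at most $100r^2a(d)\le3\ell\,w(d)$.

The total is at most $28\ell\,w(d)$. A given ordered pair of cities of $S-R$ thus has offset $d$ with probability at most

$$\frac{28\ell\,w(d)}{(s-r)(s-r-1)}\le\frac{28\ell\,w(d)}{49\ell\cdot48\ell}\le a(d),$$

and the claim follows.

*Second stage.* Now let $S$ be random. The first stage attains (6) for all pairs that meet $R$. For $j,k\notin R$ it falls short of (6) by an amount $\Delta_{jk}(d)$ with $0\le\Delta_{jk}(d)\le q_{jk}(d)$.

Let $\kappa_{jk}$ be the probability that both $j$ and $k$ are singletons after the first stage. Cities outside $S$ are singletons, so $\kappa_{jk}\ge\frac23$. On $A-R$ take an edge of weight $\Delta_{jk}(d)/\kappa_{jk}$ for every pair and every offset. The weight at $j$ is at most

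$$\frac32\sum_{k\ne j}\sum_{d\ne0}q_{jk}(d)=\frac32\Pr(j\in S)\sum_{d\ne0}w(d)\le\frac32\cdot\frac16\cdot\frac52<\frac23.$$

Draw a matching with these probabilities, independently of the first stage. Turn each drawn edge whose ends are both singletons into a block with the given offset. This adds exactly $\Delta_{jk}(d)$ to the probability in question, and the lemma follows. $\square$

**Theorem 1.** *Let $g$ be a nonnegative pair function. Then $L_S(g)<0$ for fewer than $2^{-\ell}\binom Ms$ of the $s$-subsets $S$ of $A$.*

**Proof.** Let $\mathcal S$ be the family of these sets, and suppose that $|\mathcal S|\ge2^{-\ell}\binom Ms$. Write $\mathcal S_R$ for the members that contain $R$. Choose $R$ maximal under inclusion subject to $|\mathcal S_R|\ge6^{-|R|}|\mathcal S|$. Since $s/M=1/12$,

$$6^{-|R|}\,2^{-\ell}\binom Ms\le|\mathcal S_R|\le12^{-|R|}\binom Ms,$$

and thus $|R|\le\ell$. By maximality, each city outside $R$ lies in less than one sixth of the members of $\mathcal S_R$.

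Let $S$ be uniform on $\mathcal S_R$ and let $P$ be the random pattern of Lemma 2. By (5), (6) and Lemma 1,

$$\mathbb E\,L_S(g)=g_0+\frac{\mathbb E\,\varphi(P)}{1+\varepsilon}\ge0.$$

This contradicts the definition of $\mathcal S$. $\square$

## 2. From pair functions to feasible points

Let $V=\{1,\dots,n\}$ with $n\ge3$, and let $1$ be the home city. A directed tour is a bijection $\pi$ from $V-\{1\}$ onto the *positions* $1,\dots,n-1$. We denote by $x^\pi$ the incidence vector of its arcs. The arcs that leave and enter $S$ are denoted by $\delta^+(S)$ and $\delta^-(S)$, and $x(F)$ is the sum of $x$ over an arc set $F$.

By a *formulation* we mean a polyhedron $Q$ in the arc variables $x$ and auxiliary variables $z$, together with a point $(x^\pi,z^\pi)\in Q$ for every tour $\pi$. The polyhedron is given by $m\ge2$ inequalities and any number of equations. We do not require that all its integer points be tours. If a model defines $x$ as an affine image of other variables, we add the arc variables and the defining equations.

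The points $(x^\pi,z^\pi)$ make every variable a function of $\pi$. A function of $\pi$ is *of order two* if it is a sum of terms $\psi(\pi_i,\pi_j)$. The arc variables are of order two.

The *gap* of $Q$ is the least $\alpha\ge1$ such that the shortest tour has length at most $\alpha\inf\{cx\mid(x,z)\in Q\}$ for all nonnegative symmetric costs $c$ that satisfy the triangle inequality. It is infinite if there is no such $\alpha$. Lower bounds on the gap hold a fortiori when asymmetric costs are admitted. Logarithms are to base 2.

Let $W\subseteq V-\{1\}$ have $N\ge1$ elements. A *$W$-tour* visits the cities of $W$ in the positions $1,\dots,N$ and then the other cities in increasing order. Its *sign* is that of the permutation in which it visits $W$. The sign is needed only in Section 4.

**Theorem 2.** *Suppose that, on the $W$-tours, every variable of $Q$ has the form $f+\operatorname{sign}\cdot f'$ with $f$ and $f'$ of order two. Put $\ell=\lceil\log m\rceil$ and $K=4.5\cdot10^8$. Then there are a nonempty set $S\subseteq W$ and a point $(x,z)\in Q$ such that*

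$$x(\delta^+(S))=x(\delta^-(S))\le K\ell^3/N. \tag{8}$$

*In particular, the gap of $Q$ is at least $N/(K\ell^3)$.*

**Proof.** Define $s$ and $M$ as in (1). If $N<24M^2$, the right-hand side of (8) exceeds $1$, and any tour and any single city will do. So assume that (1) holds.

Fix $A\subseteq W$ with $|A|=M$, and identify the positions $1,\dots,N$ with $\mathbb Z_N$. Given a placement $\sigma$, choose $t\in\mathbb Z_N$ uniformly and put each $k\in A$ in position $\rho_k=\sigma_k+t$. Then distribute $W-A$ uniformly over the free positions. For a function $f$ of the tour, let $f^*(\sigma)$ be its expectation on the resulting $W$-tour. The map $f\mapsto f^*$ is linear and preserves constants and nonnegativity.

We claim that it maps every variable to a pair function. The cities outside $W$ have fixed positions, so it suffices to consider a term $\psi(\pi_i,\pi_j)$ with distinct $i,j\in W$. Put $\psi(u,u)=0$. The indicator that position $u$ is free is

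$$e(u)=1-\sum_{k\in A}[\rho_k=u].$$

Given $\rho$, the expectation of the term is

$$\psi(\rho_i,\rho_j),\qquad \frac{\sum_u\psi(\rho_i,u)e(u)}{N-M}\qquad\text{or}\qquad\frac{\sum_{u\ne u'}\psi(u,u')e(u)e(u')}{(N-M)(N-M-1)},$$

according as both cities, only $i$, or neither city lies in $A$. Each expression is a sum of functions of at most two of the $\rho_k$. Averaging over $t$ turns these into constants and functions of differences $\sigma_k-\sigma_{k'}$.

A term multiplied by the sign has expectation zero. Indeed, exchanging two fixed cities of $W-A-\{i,j\}$ preserves the term and the distribution and reverses the sign. The claim follows.

For an $s$-subset $S$ of $A$, let $y^S$ be the point at which each variable $v$ has the value $L_S(v^*)$. Consider a constraint of $Q$, and let $f(\pi)$ be its slack at $(x^\pi,z^\pi)$. By linearity its slack at $y^S$ is $L_S(f^*)$. For an equation we have $f=0$, so every $y^S$ satisfies it. For an inequality, $f^*$ is a nonnegative pair function. By Theorem 1 the inequality is violated for less than a fraction $2^{-\ell}\le1/m$ of the sets $S$. Hence $y^S\in Q$ for some $S$.

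It remains to evaluate the cut. On a tour, both $x(\delta^+(S))$ and $x(\delta^-(S))$ equal $s$ minus the number of arcs inside $S$. Let $h(\sigma)$ count the pairs $\{i,j\}\subseteq S$ with $\sigma_j-\sigma_i=\pm1$. Such a pair is joined by an arc unless it occupies the positions $N$ and $1$, which happens with probability $1/N$. Both cut values at $y^S$ are therefore

$$s-(1-1/N)L_S(h).$$

In the representation (2) of $h$ we have $h_0=s(s-1)/(N-1)$, and $\varphi_{ij}(d)=[d=\pm1]-2/(N-1)$ for $i,j\in S$. With $\omega=\sum_dw(d)\le\frac52$ this gives

$$L_S(h)=\frac{s(s-1)}{N-1}+\frac s{1+\varepsilon}\Bigl(1-\frac\omega{N-1}\Bigr)\ge\frac s{1+\varepsilon}.$$

The cut values are thus at most $s(\varepsilon+1/N)\le25sM^2/N=K\ell^3/N$, which proves (8).

Finally, let $c_{ij}=1$ if exactly one of $i,j$ lies in $S$, and $c_{ij}=0$ otherwise. The shortest tour has length $2$, while $y^S$ has cost at most $2K\ell^3/N$. The theorem follows. $\square$

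## 3. Comparison with the standard formulation

### 3.1. The benchmarks

The standard formulation consists of $x\ge0$, the degree equations and the subtour elimination constraints

$$x(\delta^-(S))\ge1\qquad\text{for all nonempty } S\subseteq V-\{1\}. \tag{9}$$

Suppose that a nonnegative vector $y$ on the undirected edges has value at least $2$ on every cut. Then the shortest tour has length at most $\frac32cy$ for all symmetric metric costs $c$; see Wolsey (1980) and Goemans and Bertsimas (1993). Applying this to $y_{ij}=(x_{ij}+x_{ji})/\beta$ gives the following.

**Remark 1.** If a formulation implies $x\ge0$, the degree equations and (9) with right-hand side $\beta\in(0,1]$, its gap is at most $3/(2\beta)$.

The formulation of Claus implies (9) and thus has gap at most $\frac32$. Its variable $y_{ijk}$ records whether arc $(i,j)$ is used on the way from the home city to $k$.

The single-commodity formulation of Gavish and Graves (1978) sends one unit from the home city to every other city, with capacities $(n-1)x_{ij}$. It implies

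$$x(\delta^-(S))\ge|S|/(n-1), \tag{10}$$

so its gap is at most $\frac32(n-1)$.

### 3.2. Formulations of order two

Taking $W=V-\{1\}$ in Theorem 2 we obtain the first main result.

**Theorem 3.** *A formulation with $m$ inequalities, all of whose variables are of order two, has gap at least $(n-1)/(K\lceil\log m\rceil^3)$.* $\square$

With their usual values on tours, the following variables are of order two.

| Variable | Value on a tour | Used by |
|---|---|---|
| position | $\pi_i$ | Miller, Tucker and Zemlin (1960); Desrochers and Laporte (1991) |
| single flow | $x_{ij}$ times an affine function of $\pi_i$ | Gavish and Graves (1978); Sherali and Driscoll (2002) |
| time-dependent arc | $1$ if $(i,j)$ is the $t$th arc | Picard and Queyranne (1978); Fox, Gavish and Graves (1980) |
| precedence | $[\pi_i<\pi_j]$ | Gouveia and Pires (1999); Sarin, Sherali and Bhootra (2005) |
| product of assignments | $[\pi_i=t][\pi_j=t']$ | linearized quadratic assignment models |

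One may use all of these variables at once and add any polynomial number of valid inequalities. The gap remains $\Omega(n/\log^3n)$. In the worst case the result improves on the single-commodity formulation by at most a polylogarithmic factor.

**Remark 2.** When $n-1>K\lceil\log m\rceil^3$, the violated constraint (9) found in the proof has only $50\lceil\log m\rceil$ cities. With $m$ inequalities one can simply list the constraints (9) for all sets of up to $\log m/\log n$ cities. Variables of order two thus extend the range of subtours that can be eliminated by a factor of at most $O(\log n)$.

### 3.3. Formulations that link few triples

Now write every variable as a sum of terms, each a function of the positions of a specified set of cities. A triple of cities of $V-\{1\}$ is *linked* if it is contained in one of these sets.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that a formulation with $m$ inequalities and $\tau\ge1$ linked triples has gap at least*

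$$c_0\,\frac{\min\{n,\ (n^3/\tau)^{1/2}\}}{\log^3m}.$$

**Proof.** Select each city of $V-\{1\}$ independently with probability

$$p=\min\bigl\{1,\ ((n-1)/(2\tau))^{1/2}\bigr\},$$

and then delete one city from every linked triple that was selected. The expected number of remaining cities is at least $p(n-1)-p^3\tau\ge p(n-1)/2$. Hence some set $W$ of at least this size contains no linked triple.

On the $W$-tours the cities outside $W$ have fixed positions, so every term depends on the positions of at most two cities. Theorem 2 applies, and the assertion follows. $\square$

**Corollary 1.** *Suppose that each variable of a formulation depends on the positions of at most $k$ cities. If the formulation has $m$ inequalities and gap at most $\alpha$, then its number of variables, arc variables included, is at least*

$$c_0^2\,n^3/(k^3\alpha^2\log^6m).$$

**Proof.** Let $D$ be the number of variables, so that at most $Dk^3$ triples are linked. We may assume that $c_0$ is small enough for Theorem 3 to give a gap of at least $c_0n/\log^3m$ when no triple is linked. Since $D\ge n$, we have $(n^3/(Dk^3))^{1/2}\le n$. Theorems 3 and 4 therefore give

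$$\alpha\log^3m\ge c_0\bigl(n^3/(Dk^3)\bigr)^{1/2},$$

which is the assertion. $\square$

The formulation of Claus has $k=3$, $\alpha=\frac32$ and $O(n^3)$ variables. For fixed $k$ and $\alpha$, no formulation in this class has $n^{3-\gamma}$ variables with fixed $\gamma>0$, even if $2^{n^{o(1)}}$ inequalities are allowed.

## 4. Symmetric formulations

### 4.1. The cubic threshold

The results of Section 3 refer to the way in which the variables depend on the tour. If a formulation treats all cities alike, it suffices to count its variables.

We say that the variables of a formulation are *symmetric* if they span, together with the constants, a space of functions that is invariant under all relabellings of the cities $2,\dots,n$. This condition concerns neither the costs nor the inequalities.

It can be met whenever $Q$ is symmetric in the sense of Yannakakis (1991), i.e. whenever every relabelling extends to a permutation of the variables that preserves $Q$. To see this, let $\Gamma$ be the group of these permutations. Take the point of one tour and average it over the elements of $\Gamma$ that fix all arc variables. The images of the averaged point under $\Gamma$ give exactly one point of $Q$ for each tour. With this choice, every relabelling permutes the variables as functions of the tour.

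We use the following theorem of Rasala (1977). For all sufficiently large $N$, every irreducible representation of the symmetric group on $N$ letters of degree less than $N(N-1)(N-5)/6$ belongs to one of the partitions

$$(N),\quad(N-1,1),\quad(N-2,2),\quad(N-2,1,1), \tag{11}$$

or is the product of one of these representations with the sign.

**Theorem 5.** *Let $n$ be sufficiently large. A formulation with $m$ inequalities and at most $n^3/7$ variables, whose variables are symmetric, has gap at least $(n-1)/(K\lceil\log m\rceil^3)$.*

**Proof.** Put $N=n-1$ and identify the tours with the symmetric group on $N$ letters. The space $U$ spanned by the variables and the constants is a subrepresentation of the regular representation. Its dimension is at most $n^3/7+1$, which is less than $N(N-1)(N-5)/6$ for large $n$. Hence Rasala's theorem applies to all its irreducible constituents.

Every function in $U$ is a linear combination of matrix coefficients of these constituents. By Young's rule the representations (11) all occur in the permutation representation on ordered pairs of distinct letters. The matrix coefficients of that representation are spanned by the functions $[\pi_i=t][\pi_j=t']$, which are of order two. Thus every variable has the form $f+\operatorname{sign}\cdot f'$ with $f,f'$ of order two. Theorem 2 with $W=V-\{1\}$ completes the proof. $\square$

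For compact formulations with symmetric variables there is thus no gradual passage from weak to strong. The best gap attainable with $n^3/7$ variables is $n^{1-o(1)}$, as it is with $2n^2$ variables. With about $n^3$ variables it is at most $\frac32$.

### 4.2. Symmetry is needed in Theorem 5

The next construction aggregates the flows of Claus over colour classes. The use of families of colourings to beat symmetric formulations is due to Kaibel, Pashkovich and Theis (2012).

**Proposition 1.** *For $2\le s\le n$ there is a formulation with $O(n^2s^3\log n)$ variables and polynomially many inequalities that implies (9) for all $|S|\le s$ and has gap at most $3n/(2s)$.*

**Proof.** A random colouring of $V$ with $s^2$ colours is injective on a given set of at most $s$ cities with probability more than $\frac12$. Hence some family of $O(s\log n)$ colourings contains an injective one for every such set.

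Fix a colouring $\chi$ of the family, with colour classes $V_c$, and a city $k\ne1$. Introduce variables $p_{ic}$ and $q_{cj}$ whose values on a tour are

$$p_{ic}=\sum_{j\in V_c}y_{ijk},\qquad q_{cj}=\sum_{i\in V_c}y_{ijk}.$$

Write $x(T:j)$ for the sum of $x_{ij}$ over $i\in T-\{j\}$. The following constraints are valid:

$$p\ge0,\qquad\sum_cq_{cj}-\sum_cp_{jc}=[j=k]\quad\text{for } j\ne1, \tag{12}$$

$$q_{cj}\le x(V_c:j)\quad\text{for all } c,j, \tag{13}$$

$$q_{\chi(i),j}\le p_{i,\chi(j)}+x(V_{\chi(i)}-\{i\}:j)\quad\text{for all } i,j. \tag{14}$$

Add these systems, for all $\chi$ and $k$, to the single-commodity formulation.

Let $S\subseteq V-\{1\}$ with $1\le|S|\le s$. Choose $k\in S$ and a colouring $\chi$ that is injective on $S$. Sum the equations (12) over $j\in S$. Bound $q_{cj}$ by (14) if $c=\chi(i)$ for some $i\in S$, and by (13) otherwise. This gives

$$1\le x(\delta^-(S))+\sum_{i,j\in S}p_{i,\chi(j)}-\sum_{i\in S}\sum_cp_{ic}\le x(\delta^-(S)).$$

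For larger sets, (10) gives $x(\delta^-(S))\ge s/n$. The bound on the gap follows from Remark 1. $\square$

For $s=\lceil n^{1/4}\rceil$ this is a compact formulation with $o(n^3)$ variables and gap $O(n^{3/4})$. The conclusion of Theorem 5 therefore fails without its symmetry hypothesis.

## 5. Conclusions

Padberg and Sung found two compact formulations to be weaker than the standard one and a third to be equivalent to it. The difference lies in the variables. Positions, single flows, time indices and precedences each relate at most two cities at a time, and no compact system in such variables has a gap of smaller order than $n/\log^3n$. A compact formulation with a bounded gap must link all triples of cities, up to a polylogarithmic factor.

Our bounds are asymptotic and concern the worst case. The constant $K$ is far too large to say anything about instances of practical size. We also do not claim that the third power of $\log m$ is best possible. Listing the constraints (9) for small sets and adding a single flow gives a gap of $O(n\log n/\log m)$ for $n^3\le m\le2^n$, which suggests that the first power is closer to the truth.

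The main question left open is whether *every* compact formulation with a bounded gap needs $n^{3-o(1)}$ variables. We have proved this when the variables are symmetric and when each depends on $n^{o(1)}$ cities. Proposition 1 shows that a general proof cannot rely on small subtours, as ours does, since aggregated variables eliminate those cheaply.

## References

- R. Alweiss, S. Lovett, K. Wu and J. Zhang, "Improved bounds for the sunflower lemma," *Annals of Mathematics* 194 (2021) 795–815.
- G. Angulo and D. Morán, "On parametric formulations for the asymmetric traveling salesman problem," arXiv:2411.13758 (2024).
- G. Braun, J. Brown-Cohen, A. Huq, S. Pokutta, P. Raghavendra, A. Roy, B. Weitz and D. Zink, "The matching problem has no small symmetric SDP," *Mathematical Programming* 165 (2017) 643–662.
- S.O. Chan, J.R. Lee, P. Raghavendra and D. Steurer, "Approximate constraint satisfaction requires large LP relaxations," *Journal of the ACM* 63 (2016), Article 34.
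- A. Claus, "A new formulation for the travelling salesman problem," *SIAM Journal on Algebraic and Discrete Methods* 5 (1984) 21–25.
- G. Dantzig, D. Fulkerson and S. Johnson, "Solution of a large-scale traveling-salesman problem," *Operations Research* 2 (1954) 393–410.
- M. Desrochers and G. Laporte, "Improvements and extensions to the Miller–Tucker–Zemlin subtour elimination constraints," *Operations Research Letters* 10 (1991) 27–36.
- J. Edmonds, "Maximum matching and a polyhedron with 0,1-vertices," *Journal of Research of the National Bureau of Standards* 69B (1965) 125–130.
- K. Fox, B. Gavish and S. Graves, "An $n$-constraint formulation of the (time-dependent) traveling salesman problem," *Operations Research* 28 (1980) 1018–1021.
- B. Gavish and S. Graves, "The travelling salesman problem and related problems," Working Paper, Operations Research Center, MIT (Cambridge, MA, 1978).
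- M. Goemans and D. Bertsimas, "Survivable networks, linear programming relaxations and the parsimonious property," *Mathematical Programming* 60 (1993) 145–166.
- L. Gouveia and J.M. Pires, "The asymmetric travelling salesman problem and a reformulation of the Miller–Tucker–Zemlin constraints," *European Journal of Operational Research* 112 (1999) 134–146.
- S. Gutekunst and D. Williamson, "The unbounded integrality gap of a semidefinite relaxation of the traveling salesman problem," *SIAM Journal on Optimization* 28 (2018) 2073–2096.
- V. Kaibel, K. Pashkovich and D.O. Theis, "Symmetry matters for sizes of extended formulations," *SIAM Journal on Discrete Mathematics* 26 (2012) 1361–1382.
- V. Kaibel and S. Weltge, "Lower bounds on the sizes of integer programs without additional variables," *Mathematical Programming* 154 (2015) 407–425.
- C. Miller, A. Tucker and R. Zemlin, "Integer programming formulation of traveling salesman problems," *Journal of the ACM* 7 (1960) 326–329.
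- "A near-cubic lower bound on the extension complexity of the spanning tree polytope," arXiv:2612.14834 (2026).
- T. Öncan, İ.K. Altınel and G. Laporte, "A comparative analysis of several asymmetric traveling salesman problem formulations," *Computers & Operations Research* 36 (2009) 637–654.
- M. Padberg and T.-Y. Sung, "An analytical comparison of different formulations of the travelling salesman problem," *Mathematical Programming* 52 (1991) 315–357.
- J. Picard and M. Queyranne, "The time-dependent traveling salesman problem and its application to the tardiness problem in one-machine scheduling," *Operations Research* 26 (1978) 86–110.
- S. Pokutta, "(Approximate) symmetric extension complexity of the spanning tree polytope," arXiv:2606.17017 (2026).
- R. Rasala, "On the minimal degrees of characters of $S_n$," *Journal of Algebra* 45 (1977) 132–181.
- S. Sarin, H. Sherali and A. Bhootra, "New tighter polynomial length formulations for the asymmetric traveling salesman problem with and without precedence constraints," *Operations Research Letters* 33 (2005) 62–70.
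- H. Sherali and P. Driscoll, "On tightening the relaxations of Miller–Tucker–Zemlin formulations for asymmetric traveling salesman problems," *Operations Research* 50 (2002) 656–669.
- L. Wolsey, "Heuristic analysis, linear programming and branch and bound," *Mathematical Programming Study* 13 (1980) 121–134.
- R. Wong, "Integer programming formulations of the traveling salesman problem," *Proceedings of the IEEE International Conference on Circuits and Computers* (1980) 149–152.
- M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *Journal of Computer and System Sciences* 43 (1991) 441–466.
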